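# Exact worst-case errors for the two-sided trust region subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Xia solve the two-sided trust region subproblem by computing a minimal eigenpair $(\lambda_1,v)$ of the Hessian and then applying Nesterov's method to a convex reformulation. We determine exactly how far the second step can be improved. Suppose that the eigenpair and a bound $L$ on the spread of the spectrum are given, the outer radius is one, and the dimension is at least $2k+5$. If $\lambda_1\le0$, the least worst-case error of a deterministic method using $k$ matrix–vector products is $\frac L2\tan^2\frac{\pi}{4k+6}$. A more general formula covers every $\lambda_1$ and every inner radius, and randomization gives no gain as the dimension tends to infinity. We also exhibit a phase transition in the norm of the linear term, and obtain a sharp bound for the Lanczos trust region method, which does not use the eigenvector.

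**Keywords** Trust region subproblem · Hidden convexity · Krylov subspace · Lower bound · Minimax error

## 1 Introduction

Consider the two-sided trust region subproblem [13]

$$\text{(TTRS)}\qquad f^*=\min\Big\{f(x)=\tfrac12x^TAx+b^Tx:\ \alpha\le x^Tx\le1\Big\},$$

with a symmetric matrix $A\in\mathbb R^{n\times n}$ and $\alpha\in[0,1]$. Hazan and Koren [5] gave a linear-time approximation algorithm for the classical case $\alpha=0$. Wang and Xia [15] found a faster one that covers every $\alpha$; see also [6]. It approximates a minimal eigenpair, convexifies the problem, and runs $O(\sqrt{\|A\|/\epsilon})$ iterations of Nesterov's method.

The order $\epsilon^{-1/2}$ is known to be necessary in high dimension, both for the eigenvalue step [12] and for the convex step [1,10]. What remains is to find the exact optimal error and its dependence on $\alpha$ and $\|b\|$, neither of which appears in the bound of [15].

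Fix $\alpha$, $\lambda_1\in\mathbb R$ and $L>0$. An *instance* is a triple $(A,b,v)$ with

$$\lambda_1I\preceq A\preceq(\lambda_1+L)I,\qquad Av=\lambda_1v,\qquad\|v\|=1.$$

A *$k$-step method* receives $\alpha,\lambda_1,L,b,v$, multiplies $A$ by $k$ adaptively chosen vectors, and returns a feasible $x$. Its error is $f(x)-f^*$. Arithmetic is exact, and only the products are counted. Let $\mathrm{Err}_k$ be the least worst-case error of a deterministic $k$-step method, where $n\ge2k+5$.

For $\lambda_1\le0$, the best bounds known to us differ asymptotically by a factor of eight. Nemirovsky's exact result for unconstrained quadratics [10] gives $\mathrm{Err}_k\ge L/(2(2k+3)^2)$. The optimal method for general composite convex problems [7] gives $\mathrm{Err}_k\le(1+o(1))L/k^2$. The closest work on the trust region subproblem itself is that of Carmon and Duchi [1], who analyze the Lanczos trust region method [4] up to constant factors.

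In this paper we compute $\mathrm{Err}_k$ for all parameter values. In particular,

$$\mathrm{Err}_k=\frac L2\tan^2\frac{\pi}{4k+6}\qquad\text{if }\lambda_1\le0\text{ or }\alpha=1.\tag{1}$$

This is asymptotically $\pi^2/4$ times Nemirovsky's value, so the constraint makes the problem strictly harder. If $\lambda_1>0$ and $\alpha>0$, the error is exactly $\alpha$ times the value in (1) for all large $k$.

We then study the role of $b$. Under the condition in (1), fixing $\|b\|>0$ gives an error of order $k^{-2}$ if $\|b\|<L$, of order $k^{-4}$ if $\|b\|=L$, and geometric decay if $\|b\|>L$. Finally, when $v$ is not supplied but its angle with $b$ is bounded away from $\pi/2$, we bound the error of the Lanczos trust region method. That bound is exact if $\alpha=1$ or $\lambda_1$ is sufficiently negative.

Section 2 reduces the question to an extremal problem for polynomials. Section 3 gives an optimal method and the matching lower bound. Section 4 treats the linear term, and Sect. 5 concludes.

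## 2 Hidden convexity and an extremal polynomial

Put $H=A-\lambda_1I$ and $\mathcal K_m=\mathcal K_m(H,b)=\mathrm{span}\{b,Hb,\dots,H^{m-1}b\}$. For $\mu\in\mathbb R$ define

$$Q_\mu(x)=x^T(H+\mu I)x+2b^Tx,\qquad\psi(\mu)=\max_{\alpha\le t\le1}(\mu-\lambda_1)t.$$

The function $\psi$ is nondecreasing and 1-Lipschitz. The set $T(\mu)$ of maximizing $t$ is $\{\alpha\}$, $[\alpha,1]$ or $\{1\}$, according as $\mu<\lambda_1$, $\mu=\lambda_1$ or $\mu>\lambda_1$. Since $2f(x)=Q_\mu(x)-(\mu-\lambda_1)x^Tx$, every feasible $x$ satisfies

$$2f(x)\ge Q_\mu(x)-\psi(\mu),\qquad\text{with equality if }x^Tx\in T(\mu).\tag{2}$$

The first lemma is the rounding step of [15, Theorem 1].

**Lemma 1** *Let $\mu\ge0$, $t\in T(\mu)$ and $y^Ty\le t$, with equality if $\mu>0$. Choose the sign of $v$ so that $b^Tv\le0$. Let $x=y+\gamma v$, where $\gamma\ge0$ is the least value for which $x^Tx=t$. Then $x$ is feasible and $2f(x)\le Q_\mu(y)-\psi(\mu)$.*

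*Proof* Equality holds in (2) at $x$. If $\mu>0$, then $x=y$. If $\mu=0$, then $Q_0(x)=Q_0(y)+2\gamma b^Tv\le Q_0(y)$. $\square$

For $m\ge1$ and $\mu\ge0$, let $e_m(\mu)$ be the least $e>0$ for which some polynomial $p$ of degree less than $m$ satisfies

$$2p(s)-(s+\mu)p(s)^2\ge\frac1{s+\mu+e},\qquad s\in[0,L].\tag{3}$$

The polynomial $r=1-(s+\mu)p$ has degree at most $m$ and $r(-\mu)=1$. In terms of $r$, condition (3) is equivalent to

$$(s+\mu+e)\,r(s)^2\le e,\qquad s\in[0,L].\tag{4}$$

At $s=\mu=0$ the equivalence uses continuity. By the spectral theorem, (3) implies

$$Q_\mu(-p(H)b)\le-b^T(H+(\mu+e)I)^{-1}b=\min_{\mathbb R^n}Q_{\mu+e}.\tag{5}$$

Thus restricting to $\mathcal K_m$ costs no more than raising the multiplier by $e_m(\mu)$.

Let $C_m$ be the Chebyshev polynomial of the first kind. Let $S_m$ be the polynomial of degree $m$ with $S_m(\sin^2\theta)=\sin((2m+1)\theta)/\sin\theta$. We also need the divided difference identity. For $s_0<\dots<s_m$ and $\omega(s)=\prod_j(s-s_j)$, the numbers $\omega'(s_j)$ alternate in sign, and

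$$\sum_{j=0}^m\frac{q(s_j)}{\omega'(s_j)}=0\qquad\text{whenever }\deg q<m.\tag{6}$$

**Lemma 2** *The minimum $e_m(\mu)$ is attained by a unique polynomial $p_\mu$. There are points $0\le s_0<\dots<s_m\le L$ at which (3) is an equality and $r_\mu=1-(s+\mu)p_\mu$ alternates strictly in sign. Moreover,*

$$e_m(0)=E_m:=L\tan^2\frac{\pi}{4m+2},$$

*and for $\mu>0$,*

$$\frac{\mu}{C_m(1+2\mu/L)^2-1}\le e_m(\mu)\le\frac{\mu+L}{C_m(1+2\mu/L)^2-1}.\tag{7}$$

*Proof* First let $\mu=0$. Write $E=E_m$ and $\theta_j=(2j+1)\pi/(4m+2)$. The substitution $s+E=(L+E)\sin^2\theta$ maps $\theta\in[\theta_0,\pi/2]$ onto $s\in[0,L]$. Define

$$R(s)=\sin\theta_0\cdot S_m\Big(\frac{s+E}{L+E}\Big).\tag{8}$$

Then $R(0)=1$ and $(s+E)R(s)^2=E\sin^2((2m+1)\theta)\le E$. At the points $s_j$ corresponding to $\theta_0,\dots,\theta_m$, equality holds and $R$ has sign $(-1)^j$. Since $s_0=0$ is a critical point of $(s+E)R(s)^2$, we have $R'(0)=-1/(2E)$. Hence (3) is an equality at $s_0$ too.

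Suppose that $r$ satisfies (4) with $e\le E$ and $r(0)=1$. Then $|r(s_j)|\le|R(s_j)|$ for all $j$, and $r'(0)\le-1/(2e)\le R'(0)$. So $q=(R-r)/s$ has degree less than $m$ and $(-1)^jq(s_j)\ge0$ for all $j$. By (6), $q$ vanishes at every $s_j$. Therefore $r=R$, and the inequality for $r'(0)$ forces $e=E$.

Now let $\mu>0$. Condition (4) says that $|r|<1$ and $(s+\mu)r^2/(1-r^2)\le e$ on $[0,L]$. The least value of $\max_{[0,L]}|r|$ subject to $r(-\mu)=1$ is $1/C_m(1+2\mu/L)$. This proves (7), and compactness shows that the minimum $e=e_m(\mu)$ is attained.

For this $e$, the least value of $\max_{[0,L]}\sqrt{s+\mu+e}\,|1-(s+\mu)p(s)|$ is exactly $\sqrt e$, because a smaller value would allow $e$ to be decreased. The functions $\sqrt{s+\mu+e}\,(s+\mu)s^j$, $j<m$, form a Haar system on $[0,L]$. The alternation and uniqueness theorems for Haar systems [2, Ch. 3] give the remaining claims. $\square$

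The case $\mu=0$ of this extremal problem also arises in the analysis of multigrid smoothers by Lottes [9]. He computed the optimal polynomials numerically and observed that the reciprocal of the optimal value, for $L=1$, is close to $\frac4{\pi^2}(2m+1)^2-\frac23$. These are the first two terms in the expansion of $\cot^2\frac{\pi}{4m+2}$.

**Lemma 3** *The function $e_m(\mu)$ is nonincreasing, $\mu+e_m(\mu)$ is nondecreasing, and $p_\mu$ depends continuously on $\mu$. Furthermore,*

$$e_m(\mu)\le\frac{4E_m^2}{4E_m+\mu}.\tag{9}$$

*Proof* Let $r=r_\mu$ and $e=e_m(\mu)$. All $m$ zeros of $r$ are positive, so

$$\varphi(\nu)=r(-\nu)^2-\frac{\nu+e}{\mu+e}$$

is convex for $\nu\ge0$, and $\varphi(\mu)=0$. If $\mu>0$, then $\varphi(0)\le0$ by (4). If $\mu=0$, then $\varphi'(0)=0$. In both cases $\varphi(\nu)\ge0$ for $\nu\ge\mu$. For such $\nu$ and $s\in[0,L]$,

$$(s+\nu+e)\frac{r(s)^2}{r(-\nu)^2}\le\frac{s+\nu+e}{s+\mu+e}\cdot\frac{\mu+e}{\nu+e}\,e\le e.\tag{10}$$

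Hence $e_m(\nu)\le e_m(\mu)$.

Condition (3) remains true if $\mu$ decreases while $\mu+e$ stays fixed. Thus $\mu+e_m(\mu)$ is nondecreasing, and the two monotonicity properties make $e_m$ continuous. Also, (3) gives

$$0\le p_\mu(s)\le\frac2{s+\mu},\qquad s\in(0,L].\tag{11}$$

So the polynomials $p_\mu$ form a bounded set. By uniqueness, every limit point of $p_\nu$ as $\nu\to\mu$ equals $p_\mu$.

For (9), put $E=E_m$ and now let $e=4E^2/(4E+\mu)$. Then $\mu+e=e(1+\mu/(2E))^2\ge E$. Convexity of $\nu\mapsto R(-\nu)$ gives $R(-\mu)\ge1+\mu/(2E)$. Therefore, on $[0,L]$,

$$(s+\mu+e)R(s)^2\le\frac{s+\mu+e}{s+E}\,E\le\mu+e\le eR(-\mu)^2,$$

and $R/R(-\mu)$ satisfies (4). $\square$

## 3 An optimal method and its complexity

The method solves the usual secular equation, with $p_\mu(H)$ in place of $(H+\mu I)^{-1}$. In this section $m=k+1$.

**Algorithm 1**

1. *Compute $Hb,\dots,H^kb$. These determine $y_\mu=-p_\mu(H)b$ for all $\mu\ge0$.*
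2. *Find the least $\mu\ge0$ with $\|y_\mu\|^2\le\max T(\mu)$.*
3. *Put $t=\|y_\mu\|^2$ if $\mu>0$, and $t=\max T(0)$ if $\mu=0$. Return the point $x$ of Lemma 1 for $y=y_\mu$.*

**Lemma 4** *Algorithm 1 is a well-defined $k$-step method, and*

$$2(f(x)-f^*)\le\psi(\mu+e_m(\mu))-\psi(\mu).$$

*Proof* The vector $y_\mu$ is continuous in $\mu$ and tends to zero as $\mu\to\infty$, by (11). The function $\max T$ is upper semicontinuous and eventually equals one. Hence the least $\mu$ in step 2 exists. If it is positive, taking the limit from the left gives $\|y_\mu\|^2\ge\min T(\mu)$, so $t\in T(\mu)$.

With $e=e_m(\mu)$, Lemma 1, (5) and (2) give

$$2f(x)\le\min Q_{\mu+e}-\psi(\mu)\le2f^*+\psi(\mu+e)-\psi(\mu).\qquad\square$$

We next construct instances on which (5) is tight. Write $Q^{D,c}_\mu$ for $Q_\mu$ with $(H,b)$ replaced by $(D,c)$.

**Lemma 5** *Fix $\mu\ge0$ and $e=e_m(\mu)$. With the points of Lemma 2, let $D=\mathrm{diag}(s_0,\dots,s_m)$, and let $c_j^2>0$ be proportional to $1/|r_\mu(s_j)\omega'(s_j)|$. Put $y=-(D+(\mu+e)I)^{-1}c$. Then*

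$$\min_{\mathcal K_m(D,c)}Q_\mu^{D,c}=Q_{\mu+e}^{D,c}(y).$$

*Proof* By alternation and (6), $\sum_jc_j^2r_\mu(s_j)q(s_j)=0$ whenever $\deg q<m$. Hence the gradient $2r_\mu(D)c$ of the convex function $Q^{D,c}_\mu$ at $-p_\mu(D)c$ is orthogonal to $\mathcal K_m(D,c)$. That point is therefore a minimizer on this subspace. Since (3) is an equality at every $s_j$, so is (5). $\square$

For $\mu=0$ the instance is explicit:

$$s_j=(L+E_m)\sin^2\theta_j-E_m,\qquad c_j^2\propto w_j\sin^2\theta_j,$$

where $w_m=1/2$ and $w_j=1$ otherwise. To see this, apply (6) at the $2m+1$ zeros of $C_{2m+1}$ to the polynomial $z\mapsto q(1-z^2)$. This gives $\sum_{j\le m}w_j(-1)^j\sin\theta_j\,q(\sin^2\theta_j)=0$ for $\deg q<m$, which is the orthogonality condition determining $c$.

If $\|y\|=1$, then $|c_0|\le E_m$, and so

$$\|c\|^2\le\frac{(m+1)E_m^2}{\sin^2\theta_0}=(m+1)E_m(L+E_m)\longrightarrow0\qquad(m\to\infty).\tag{12}$$

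For example, $m=L=1$ gives $D=\mathrm{diag}(0,1)$ and $c=(\sqrt8,4)/9$. The minimum of $\frac12x^TDx+c^Tx$ on the unit disk is $-7/18$, and its minimum along $c$ is $-2/9$. The gap is $1/6=\frac12\tan^2\frac\pi6$.

The following lemma passes from Krylov subspaces to arbitrary methods. Part (a) is the resisting oracle of Nemirovsky and Yudin [11]. Part (b) follows the idea of the block Krylov reduction of Chewi et al. [3].

**Lemma 6** *Let $D$ be diagonal of order $d$, with $0\preceq D\preceq LI$ and $\dim\mathcal K_{k+1}(D,c)=k+1$. Below, $U$ is an $n\times d$ matrix with orthonormal columns, and $b=Uc$.*

*(a) Let $n\ge d+k+2$ and $\kappa\in\{0,L\}$, and fix a unit vector $v$. For every deterministic method making $k$ products there is $U$ with $U^Tv=0$ such that, on $H=UDU^T+\kappa(I-UU^T)$, the output satisfies $U^Tx\in\mathcal K_{k+1}(D,c)$.*

*(b) There are random instances with $HU=UD$ on which the distance from $U^Tx$ to $\mathcal K_{k+1}(D,c)$ tends to zero in probability as $n\to\infty$, uniformly over all randomized $k$-step methods.*

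*Proof* Denote the queries by $z_1,\dots,z_k$, and put $z_{k+1}=x$.

(a) Take an orthonormal basis $g_1,\dots,g_d$ of $\mathbb R^d$ whose first $j$ vectors span $\mathcal K_j(D,c)$ for each $j\le k+1$. We choose the vectors $u_j=Ug_j$ during the run, starting with any unit vector $u_1\perp v$.

After query $j$, choose $u_{j+1}$ orthogonal to $v,u_1,\dots,u_j,z_1,\dots,z_j$. All later $u_l$ will also be orthogonal to $z_j$, so $U^Tz_j\in\mathcal K_j(D,c)$. The answer $Hz_j=\kappa z_j+U(D-\kappa I)U^Tz_j$ is thus determined by $u_1,\dots,u_{j+1}$. After the output, complete the orthonormal family with vectors orthogonal to $v,z_1,\dots,z_{k+1}$.

(b) Fix $v$ and draw a uniformly random orthonormal basis of $v^\perp$. Split it into $d$ groups whose sizes differ by at most one. Let $P_i$ project onto the span of group $i$, let column $i$ of $U$ be the first vector of that group, and put $H=\sum_iD_{ii}P_i$. Condition on the random bits of the method.

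Set $W_0=\mathrm{span}\{v\}$. For $j=0,\dots,k$, let $V_j=W_j+\mathcal K_{j+1}(H,b)$, and let $u_{j+1}$ be the normalized projection of $z_{j+1}$ onto $V_j^\perp$. If the projection is zero, choose a unit vector of $V_j^\perp$ by a fixed rule. Put

$$W_{j+1}=W_j+\mathrm{span}\{P_1u_{j+1},\dots,P_du_{j+1}\}.$$

Then $z_j\in W_j+\mathcal K_j(H,b)$ for $1\le j\le k+1$. Let $\mathcal R_j$ be the list of the vectors $b,\dots,H^jb$ and $P_iu_l$ for $l\le j$. It determines the first $j$ answers, and hence $u_{j+1}$.

Given $\mathcal R_j$, the law of the random basis is invariant under all orthogonal maps that fix $V_j$ pointwise. This holds for $j=0$. For the induction step, the new vectors in $\mathcal R_{j+1}$ are equivariant functions of the basis under the subgroup that also fixes $u_{j+1}$. Conditioning on their values preserves invariance under their stabilizer.

Consequently, $U^Tu_{j+1}$ and the norms $\|P_iu_{j+1}\|$ have the same joint law as if $u_{j+1}$ were drawn afresh from the unit sphere of $V_j^\perp$. The dimension of $V_j$ is bounded in terms of $d$ and $k$. Hence $\mathbb E\|U^Tu_{j+1}\|^2=O(1/n)$, while $\|P_iu_{j+1}\|^2$ has mean $1/d+O(1/n)$ and variance $O(1/n)$.

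Each $W_j$ is invariant under every $P_i$. So $v$ and the normalized vectors $P_iu_j$ form an orthonormal basis of $W_{k+1}$. Since $\|U^TP_iu_j\|\le\|U^Tu_j\|$, the norm $\eta$ of $U^T$ restricted to $W_{k+1}$ tends to zero in probability.

Finally, write $x=w+Uy$ with $w\in W_{k+1}$ and $y\in\mathcal K_{k+1}(D,c)$. Then $1\ge\|(I-UU^T)x\|\ge\sqrt{1-\eta^2}\,\|w\|$. Therefore $\|U^Tx-y\|\le\eta/\sqrt{1-\eta^2}$. $\square$

Combining Lemmas 4–6 gives the main result.

**Theorem 1** *For all $\alpha\in[0,1]$, $\lambda_1\in\mathbb R$, $L>0$, $k\ge0$ and $n\ge2k+5$,*

$$\mathrm{Err}_k=\frac12\sup_{\mu\ge0}\big[\psi(\mu+e_{k+1}(\mu))-\psi(\mu)\big],\tag{13}$$

*and Algorithm 1 attains this value. For fixed $\alpha,\lambda_1,L,k$ and $\eta>0$, and all sufficiently large $n$, every randomized $k$-step method has an instance on which its error is at least $\mathrm{Err}_k-\eta$ with probability at least $1-\eta$.*

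*Proof* Lemma 4 gives the upper bound. For the lower bound, fix $\mu\ge0$ and put $e=e_m(\mu)$ and $t=\max T(\mu+e)$. If $t=0$, the bracket in (13) is zero. Otherwise, scale the data of Lemma 5 so that $\|y\|^2=t$, and apply Lemma 6(a) with $\kappa=0$.

The range of $U$ is invariant under $H$ and contains $b$. Since $H+\mu I\succeq0$, it follows that $Q_\mu(x)\ge Q^{D,c}_\mu(U^Tx)$. By (2) and Lemma 5,

$$2f(x)\ge Q^{D,c}_{\mu+e}(y)-\psi(\mu),\qquad2f^*\le2f(Uy)=Q^{D,c}_{\mu+e}(y)-\psi(\mu+e).$$

Subtracting proves (13).

With Lemma 6(b), the first of these inequalities holds up to a term that tends to zero in probability. Taking $\mu$ nearly optimal and averaging over the random instance proves the last claim. $\square$

**Corollary 1** *Let $E=L\tan^2\frac\pi{4k+6}$.*

*(a) If $\lambda_1\le0$ or $\alpha=1$, then $\mathrm{Err}_k=E/2$.*

*(b) If $\alpha\lambda_1\ge4E$, then $\mathrm{Err}_k=\alpha E/2$.*

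*(c) If $\lambda_1>0$ and $\alpha=0$, then $\mathrm{Err}_k=e_{k+1}(\lambda_1)/2$, which decays geometrically by (7).*

*Proof* (a) The function $\psi$ has slope one on $[0,\infty)$, and $e_m$ is largest at zero.

(b) If $\mu+e_m(\mu)\le\lambda_1$, the bracket in (13) is $\alpha e_m(\mu)\le\alpha E$. This case includes $\mu=0$, where equality holds. Otherwise $\mu>\lambda_1-E$, and (9) bounds the bracket by $4E^2/\lambda_1\le\alpha E$.

(c) Here $\psi(\mu)=\max\{\mu-\lambda_1,0\}$. By Lemma 3, the bracket is nondecreasing for $\mu\le\lambda_1$ and nonincreasing afterwards. $\square$

Parts (b) and (c) show that an arbitrarily small inner radius destroys worst-case linear convergence, even for a strongly convex objective.

In case (a), the optimal method can be made explicit. By (10), the proof of Lemma 4 works with $e=E$ if $p_\mu$ is replaced by

$$\frac{R(-\mu)-R(s)}{(s+\mu)R(-\mu)},$$

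where $R$ is given by (8). In the same case, Nesterov's method started at the origin with Lipschitz constant $L$ has the standard guarantee $2L/(k+2)^2$ after $k$ products [14]. It thus ensures error $\epsilon$ after about $\sqrt{2L/\epsilon}$ products, whereas the optimum is asymptotic to $\frac\pi8\sqrt{2L/\epsilon}$. This guarantee for the second step of [15] can therefore be improved by the factor $8/\pi$, and by no more.

## 4 Dependence on the linear term

The bound of Hazan and Koren grows with $\|b\|$, and that of Wang and Xia is independent of it. Let $\mathrm{Err}_k(\beta)$ be defined like $\mathrm{Err}_k$, but over instances with $\|b\|=\beta L$.

**Theorem 2** *Suppose that $\lambda_1\le0$ or $\alpha=1$. Fix $\beta>0$, and let $k\to\infty$ with $n\ge2k+5$. Then*

$$\begin{aligned}\mathrm{Err}_k(\beta)&\sim(1-\beta^2)\frac{\pi^2L}{32k^2}&&\text{if }\beta<1,\\ \mathrm{Err}_k(\beta)&=\Theta(L/k^4)&&\text{if }\beta=1,\\ \mathrm{Err}_k(\beta)^{1/k}&\to\big(\sqrt\beta-\sqrt{\beta-1}\big)^4&&\text{if }\beta>1.\end{aligned}$$

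*Proof* By scaling, assume $L=1$. For $\mu\ge0$ we have $\psi(\mu)=\mu-\lambda_1$ and $1\in T(\mu)$.

*Upper bounds.* With $k$ products, minimize $Q_0$ over the unit ball of $\mathcal K_k$. Let $y$ be a minimizer and $\mu\ge0$ its multiplier, so that $y$ minimizes $Q_\mu$ on $\mathcal K_k$. Apply Lemma 1 with $t=1$. If $x^*$ solves (TTRS), then (2) gives

$$2(f(x)-f^*)\le\min_{\mathcal K_k}Q_\mu-Q_\mu(x^*).\tag{14}$$

By (5), the right side is at most $e_k(\mu)$. Also, $-b$ is the projection of $(H+\mu I)y$ onto $\mathcal K_k$, so $\mu\ge\beta-1$. For $\beta>1$ the error is therefore at most $e_k(\beta-1)/2$. The stated rate follows from (7), which shows that

$$e_k(\mu)^{1/k}\to\big(\sqrt{1+\mu}-\sqrt\mu\big)^4\qquad\text{for fixed }\mu>0.\tag{15}$$

For $\beta\le1$, put $e=e_{k-1}(\mu)$ and $E=E_{k-1}\le1$. Multiply the polynomial $r_\mu$ of degree $k-1$ by $(1-s)/(1+\mu)$. The product $\tilde r$ satisfies $\tilde r(-\mu)=1$ and

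$$\tilde r(s)^2\le\frac{e(1-s)^2}{s+\mu+e(1-s)^2},\qquad s\in[0,1].$$

As in (5), this gives $\min_{\mathcal K_k}Q_\mu\le-b^TM^{-1}b$, where $M=H+\mu I+e(I-H)^2\succ0$. Put $\delta=\|b+Mx^*\|$. Completing the square in (14) yields

$$2(f(x)-f^*)\le e\|(I-H)x^*\|^2-\frac{\delta^2}{1+\mu+e}.$$

Since $\|Hx^*\|\ge\beta-\mu-e-\delta$, we have

$$\|(I-H)x^*\|^2\le1-\|Hx^*\|^2\le1-\beta^2+2(\mu+e+\delta).$$

Maximize over $\delta$, and use $e(\mu+e)\le4E^2$, which follows from (9). We obtain

$$2(f(x)-f^*)\le e(1-\beta^2)+2e(\mu+e)+e^2(1+\mu+e)\le(1-\beta^2)E+13E^2.$$

*Lower bounds.* Take the data $(D,c,y)$ of Lemma 5 with $m=k+1$, $e=e_m(\mu)$ and $\|y\|=1$. For $t\in(0,1]$ and $s\in[0,1]$ with $s+\mu>0$, append one coordinate:

$$\bar D=D\oplus s,\qquad\bar c=\big(\sqrt t\,c,\ \sqrt{1-t}\,(s+\mu+e)\big),\qquad\bar y=\big(\sqrt t\,y,\ -\sqrt{1-t}\big).$$

Then $\|\bar y\|=1$ and $\mathcal K_m(\bar D,\bar c)\subset\mathcal K_m(D,c)\oplus\mathbb R$. Hence

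$$\begin{aligned}\min_{\mathcal K_m(\bar D,\bar c)}Q_\mu^{\bar D,\bar c}&\ge tQ^{D,c}_{\mu+e}(y)-(1-t)\frac{(s+\mu+e)^2}{s+\mu},\\ Q_{\mu+e}^{\bar D,\bar c}(\bar y)&=tQ^{D,c}_{\mu+e}(y)-(1-t)(s+\mu+e).\end{aligned}$$

Whenever $\|\bar c\|=\beta$, the argument of Theorem 1 now gives

$$2\,\mathrm{Err}_k(\beta)\ge te-\frac{(1-t)e^2}{s+\mu}.\tag{16}$$

For $\beta\le1$, take $\mu=0$ and $s=1$. By (12), $\|c\|\le\beta$ for large $k$. So some $t\in(0,1]$ gives $\|\bar c\|=\beta$, and it satisfies $1-t\le\beta^2/(1+E_m)^2$. Thus

$$2\,\mathrm{Err}_k(\beta)\ge E_m\Big(1-\frac{\beta^2}{1+E_m}\Big).$$

Since $E_{k\pm1}\sim\pi^2/(16k^2)$, the first two cases follow.

For $\beta>1$, fix $\mu\in(\beta-1,\beta)$ and a sufficiently small $t>0$. We have $\|c\|\le1+\mu+e$ and $e\to0$. For large $k$, the norm $\|\bar c\|$ is therefore below $\beta$ at $s=0$ and above $\beta$ at $s=1$. At an intermediate $s$, (16) gives $2\,\mathrm{Err}_k(\beta)\ge te-e^2/\mu$. Apply (15) and let $\mu\downarrow\beta-1$. $\square$

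If $v$ is not supplied, the direction of $b$ matters too. Let $x_m$ minimize $f$ over the feasible points of $\mathcal K_m$. It can be computed with $m$ products, and for $\alpha=0$ it is the Lanczos trust region iterate [4]. Let $\xi_m$ be the least Ritz value of $H$ on $\mathcal K_m$. This is the error of the Lanczos estimate of $\lambda_1$ started from $b$.

**Theorem 3** *Let $m\ge1$, $\tau>1$ and $0<\|b\|\le\tau|v^Tb|$. Then, for every $\alpha$ and $\lambda_1$,*

$$f(x_m)-f^*\le\frac{\xi_m}2\le\frac F2,\qquad F:=L\tanh^2\frac{\operatorname{arccosh}\tau}{2m-1}.\tag{17}$$

*Suppose that $n\ge2m+2$ and that $\alpha=1$ or $\lambda_1\le-F$. Then $F/2$ is the supremum of the error of $x_m$ over these instances. No deterministic method that makes $m-1$ products and is not given $v$ has a smaller worst-case error.*

*Proof* *The first inequality.* Use the Lanczos basis of the invariant subspace generated by $b$. With suitable signs, $H$ becomes a tridiagonal matrix $J$ with off-diagonal entries $-h_j<0$, and $b=(-h_0,0,\dots,0)$ with $h_0>0$. Since $v^Tb\ne0$, the least eigenvalue of $J$ is zero. We may assume that $m$ is at most the order of $J$. Let $J_m$ be its leading block of order $m$.

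For $\mu>-\xi_m$ and $\nu>0$, put $y=-(J_m+\mu I)^{-1}b$ and $z=-(J+\nu I)^{-1}b$, truncating $b$ in the first formula. Both vectors have positive entries, because the matrices are irreducible, positive definite and nonpositive off the diagonal. Moreover,

$$\min_{\mathcal K_m}Q_\mu=-h_0y_1,\qquad\min Q_\nu=-h_0z_1.$$

The entries $y_1$ and $z_1$ decrease from $\infty$ to $0$, with derivatives $-\|y\|^2/h_0$ and $-\|z\|^2/h_0$. So the equation $z_1=y_1$ defines a function $\nu(\mu)$ with

$$\nu'(\mu)=\frac{\|y\|^2}{\|z\|^2},\qquad\lim_{\mu\downarrow-\xi_m}\nu(\mu)=0.$$

We have $\nu\ge\mu$. This is clear for $\mu\le0$, and for $\mu>0$ it follows from $\min Q_\nu=\min_{\mathcal K_m}Q_\mu\ge\min Q_\mu$.

Put $y_0=z_0=1$ and $\Delta_j=h_j(y_jz_{j+1}-y_{j+1}z_j)$. Then $\Delta_0=0$, and the three-term recurrences for $y$ and $z$ give

$$\Delta_j-\Delta_{j-1}=(\nu-\mu)y_jz_j\ge0,\qquad1\le j<m.$$

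Thus $z_j/y_j$ is nondecreasing in $j$ and starts at one. It follows that $\|y\|\le\|z\|$, so $\nu'\le1$ and $\nu\le\mu+\xi_m$.

As $\mu$ grows, $\|y\|$ decreases continuously from $\infty$ to $0$. As in Lemma 4, some $\mu$ has $\|y\|^2\in T(\mu)$. For this $\mu$, (2) gives

$$2f(x_m)\le2f(y)=\min Q_\nu-\psi(\mu)\le2f^*+\psi(\nu)-\psi(\mu)\le2f^*+\xi_m.$$

*The second inequality.* This is the Chebyshev argument of Kuczyński and Woźniakowski [8]; see also [1, Lemma 3]. Put $\hat s=(s-F)/(L-F)$ and $q(s)=S_{m-1}(\hat s)$. Then $\hat s\,q(s)^2\le1$ on $[0,L]$. At $s=0$ this expression equals $-\sinh^2(\operatorname{arccosh}\tau)=1-\tau^2$. So the nonzero vector $w=q(H)b\in\mathcal K_m$ satisfies

$$\frac{w^T(H-FI)w}{L-F}\le\|b\|^2-\tau^2(v^Tb)^2\le0,$$

and $\xi_m\le F$.

*Sharpness.* Let $s_0=0$, and let $s_1<\dots<s_m$ be the points of $(F,L]$ where $\hat s\,q(s)^2=1$. The polynomial $r=\hat s\,q$ alternates in sign on $s_0,\dots,s_m$. Put $D=\mathrm{diag}(s_j)$ and $c_j^2\propto1/|r(s_j)\omega'(s_j)|$.

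By (6), $r$ is the orthogonal polynomial of degree $m$ for the weights $c_j^2$. Its zeros are therefore the Ritz values of $D$ on $\mathcal K_m(D,c)$, and the least of them is $F$. Orthogonality to $q$ reads $\|c\|^2=\tau^2c_0^2$, so the angle condition holds.

Apply Lemma 6(a) with $k=m-1$ and $\kappa=L$. The auxiliary unit vector in that lemma plays no role here, and the minimal eigenvector is the first column of $U$. Both $x_m$ and the output of the method satisfy $x^THx\ge F\|x\|^2$. Under the stated condition on $\alpha$ or $\lambda_1$, this gives $2f(x)\ge\lambda_1+F-2\|b\|$, whereas $2f^*\le\lambda_1$. Scaling $c$ toward zero completes the proof. $\square$

For $\alpha=0$ and $\lambda_1<0$, the bound of Carmon and Duchi [1, Theorem 1] is

$$\frac L{(m-\frac12)^2}\Big[4+\frac18\log^2(4\tau^2)\Big].$$

Since $\tanh u\le u$ and $\operatorname{arccosh}\tau\le\log(2\tau)$, Theorem 3 removes the term $4$ and replaces $1/8$ by $1/32$, which is best possible.

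## 5 Conclusions

Given a minimal eigenpair, the optimal worst-case error for (TTRS) in the matrix–vector model is (13), provided $n\ge2k+5$. For $\lambda_1\le0$ it equals $\frac L2\tan^2\frac\pi{4k+6}$ and is attained by an explicit Chebyshev method. In the worst case, the convex step of Wang and Xia can thus be improved only by a constant factor. Larger gains are possible when $\lambda_1>0$ and $\alpha$ is small, or when $\|b\|$ is at least the spread of the spectrum.

Our results assume exact arithmetic, and we have not studied the numerical stability of Algorithm 1. We also leave open the exact finite-dimensional error of randomized methods that must find the eigenpair themselves.
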